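# On the Convergence of Approximate Sparse and Symmetric Secant Updates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steihaug showed that an inexact quasi-Newton method remains locally and superlinearly convergent when the sparse and symmetric least-change update is computed by only one or more preconditioned conjugate gradient iterations. The assumptions are that the Hessian is nonsingular and Hölder continuous at the stationary point, that the initial point and matrix are sufficiently accurate, and that the relative residuals are bounded away from one and tend to zero. We give a short, self-contained proof of the full theorem. A single function of the iterate and the matrix is shown to be nonincreasing. Its monotonicity gives linear convergence, and the summability of its decrements gives superlinear convergence. We also derive Steihaug's eigenvalue bounds for the update equation from one scalar identity.

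## 1. Introduction

Consider the problem of finding a stationary point $x_*$, such as a local minimizer, of a smooth function $f:\mathbf R^n\to\mathbf R$ with a sparse Hessian matrix $H(x)$. Let $K$ be a symmetric set of index pairs that contains every $(i,i)$. Let $Z$ be the operator that replaces the entries of a matrix outside $K$ by zeros, and put

$$S\equiv\{B\in\mathbf R^{n\times n}: B^T=B,\ Z(B)=B\}.$$

We assume that $H(x)\in S$. Throughout, $\|\cdot\|$ is an arbitrary vector norm, $|\cdot|$ and $(\cdot,\cdot)$ are the Euclidean norm and inner product, and $\langle\cdot,\cdot\rangle$ is the inner product of the Frobenius norm $\|\cdot\|_F$. With $g_k=\nabla f(x_k)$, the inexact quasi-Newton method of [12] is

$$
\begin{array}{l}
\text{Given } x_0 \text{ and } B_0\in S\\
\text{FOR } k=0,1,\dots \text{ WHILE } g_k\ne0 \text{ DO}\\
\quad\text{Take any } s_k \text{ with } \|B_ks_k+g_k\|\le\theta_k\|g_k\|\\
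\quad\text{Set } x_{k+1}=x_k+s_k\\
\quad\text{Choose } u_k \text{ and set } B_{k+1}=B_k+Z(u_ks_k^T+s_ku_k^T).
\end{array}
\tag{1.1}
$$

The secant equation $B_{k+1}s_k=g_{k+1}-g_k$ is a linear system for $u_k$. Its exact solution gives the least-change update of Marwil [8] and Toint [13].

Steihaug [12] solves this system only approximately. He bounds the eigenvalues of its preconditioned matrix [12, Theorem 2.3] and proves a local convergence theorem [12, Theorem 3.3], which we restate as Theorem 3.2. It assumes that $H$ is nonsingular and Hölder continuous at $x_*$, that $(x_0,B_0)$ is near $(x_*,H(x_*))$, and that $\theta_k\le\theta<1$. Convergence is then linear if the residual quadratic associated with each update is nonpositive. It is superlinear if that quadratic is sufficiently negative and $\theta_k\to0$.

The proof in [12] follows Broyden, Dennis and Moré [1] and has four stages:

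1. The matrices are shown to be of bounded deterioration.
2. Linear convergence is taken from the theory of such matrices [1], [4], [10].
3. A second recursion for the matrix errors shows that the secant residual is $o(|s_k|)$.
4. Superlinear convergence is taken from the characterization of Dennis and Moré [3] and its inexact version [10].

Related results are given by Steihaug [11] for truncated projections and by Martínez [7] for general least-change updates. More recently, Lin, Ye and Zhang [6] treated Broyden's method with exact steps and a Lipschitz Jacobian. They first obtain a linear rate together with a bound on the squared Frobenius error, and then derive an explicit superlinear rate.

We replace the four stages by an estimate for one step. It says that

$$\Phi(x,B)\equiv\|B-H(x_*)\|_F^2+\|H(x_*)(x-x_*)\|^p,\tag{1.2}$$

where $p$ is the Hölder exponent, does not increase once it is small, and that its decrement controls the secant residual. No deterioration has to be accumulated, no second recursion is needed, and no convergence theorem is quoted.

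The form of (1.2) is not new. Kovalev, Gower, Richtárik and Rogozin [5] use a weighted function of this kind, with $p=1$ and inverse matrices, for a randomized BFGS method that samples the true Hessian. Their function contracts in expectation. For secant updates $B_k$ need not tend to $H(x_*)$, so no contraction is available, and we use the decrements instead. We have not seen Steihaug's theorem proved in this way.

Section 2 contains the linear algebra, including the eigenvalue bounds. The convergence theorem is proved in Section 3, and Section 4 records a rate that follows from the proof.

## 2. Basic Estimates for the Updates

Fix $B\in S$ and vectors $s\ne0$ and $y$, and suppose that $y=Ms$ for some $M\in S$. Following [12], put

$$B(u)\equiv B+Z(us^T+su^T),\qquad b\equiv y-Bs=(M-B)s,$$

$$D\equiv\operatorname{diag}\Big(\sum_{j:(i,j)\in K}s_j^2\Big),\qquad G\equiv D+Z(ss^T),\qquad q(u)\equiv\tfrac12(u,Gu)-(b,u).$$

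Then $Z(us^T+su^T)s=Gu$, so the secant equation $B(u)s=y$ reads $Gu=b$. The residual quadratic mentioned above is $q$.

The first lemma measures the effect of the update on the distance to an arbitrary matrix. For $X=M$, the identity (2.2) in its proof is [12, Lemma 2.1].

**LEMMA 2.1.** *If $q(u)\le0$, then for every $X\in\mathbf R^{n\times n}$*

$$\|B(u)-X\|_F^2\le\|B-X\|_F^2+4q(u)+4\|M-B\|_F\|M-X\|_F.\tag{2.1}$$

*Proof.* Let $\Delta=B(u)-B$. For $A\in S$ we have $\langle\Delta,A\rangle=2(u,As)$. The choices $A=\Delta$ and $A=M-B$ give

$$4q(u)=\|\Delta\|_F^2-2\langle\Delta,M-B\rangle.$$

Hence $q(u)\le0$ implies $\|\Delta\|_F\le2\|M-B\|_F$. Expanding the square also gives

$$\|B+\Delta-X\|_F^2=\|B-X\|_F^2+4q(u)+2\langle\Delta,M-X\rangle.\tag{2.2}$$

Apply the Cauchy–Schwarz inequality to the last term. Q.E.D.

The next result contains both Theorem 2.3 and the bound (2.15) of [12]. The squares in its proof are those that underlie the matrix decompositions in [12]. Writing them as scalars lets one argument give both lower bounds.

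**THEOREM 2.2.** *Let $m_i$ be the number of indices $j$ with $(i,j)\in K$, and put $m=\max_i m_i$ and $\bar m=\max_i(n-m_i+2)$. Then for all $d\in\mathbf R^n$*

$$\frac{2}{\min\{m,\bar m\}}(d,Dd)\le(d,Gd)\le2(d,Dd).\tag{2.3}$$

*Proof.* If $m=1$, then $G=2D$, so let $m\ge2$. Let $P$ be the zero-one matrix of $K$, and put $t_i=s_id_i$. Then $(d,Gd)=(d,Dd)+(t,Pt)$ and

$$\tfrac12\sum_{(i,j)\in K}(d_is_j\pm s_id_j)^2=(d,Dd)\pm(t,Pt).$$

The minus sign gives the upper bound. The plus sign, with only the terms $i=j$ retained, gives $(d,Gd)\ge2|t|^2$. Thus, if $\mu\ge0$ and $P+\mu I$ is positive semidefinite,

$$(d,Dd)=(d,Gd)-(t,Pt)\le(d,Gd)+\mu|t|^2\le(1+\mu/2)(d,Gd).$$

Diagonal dominance allows $\mu=m-2$. It also allows $\mu=\bar m-2$: if $J$ is the positive semidefinite matrix of ones, then $P+\mu I-J$ is diagonally dominant for this $\mu$, with nonnegative diagonal. Q.E.D.

If $D_{ii}=0$, then $s_j=0$ whenever $(i,j)\in K$. In that case $b_i$ and the $i$th row and column of $G$ vanish. On the remaining coordinates $G$ is positive definite by (2.3).

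The preconditioned conjugate gradient (PCG) method of [12] is the usual method on these coordinates, with preconditioner $D$ and starting point $u^0=0$. We use two of its defining properties. Its first direction is $D^+b$, where $D^+$ is the pseudoinverse of $D$, and every step minimizes $q$ along a line. If it terminates, we keep the later iterates constant. The following estimate is also from [12].

**LEMMA 2.3.** *The PCG iterates satisfy $q(u^i)\le-|b|^2/(4|s|^2)$ for all $i\ge1$.*

*Proof.* Let $v=D^+b$. By (2.3), $(v,Gv)\le2(v,Dv)=2(b,v)$. Hence

$$q(u^i)\le q(v/2)\le-\tfrac14(b,v)\le-\frac{|b|^2}{4|s|^2},$$

because $D_{ii}\le|s|^2$, and $b_i=0$ when $D_{ii}=0$. Q.E.D.

## 3. Local and Superlinear Convergence Results

We work under the hypotheses of [12, Theorem 3.3].

**(A)** The function $f$ is twice continuously differentiable in an open neighborhood $\Omega$ of $x_*$, and $H(x)\in S$ there. Moreover, $\nabla f(x_*)=0$, the matrix $H_*=H(x_*)$ is nonsingular, and for some $L\ge0$ and $0<p\le1$

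$$\|H(x)-H_*\|_F\le L\|x-x_*\|^p,\qquad x\in\Omega.\tag{3.1}$$

As in Dembo, Eisenstat and Steihaug [2], we use the norm $\|v\|_*=\|H_*v\|$. Differentiability of $\nabla f$ at $x_*$ gives

$$\|\nabla f(z)\|=(1+o(1))\|z-x_*\|_*\qquad\text{as }z\to x_*.\tag{3.2}$$

For a step from $x$ to $x_+=x+s$, write $g=\nabla f(x)$ and $g_+=\nabla f(x_+)$. Define $b$, $q$ and $B(u)$ as in Section 2 with $y=g_+-g$. Recall that $\Phi(x,B)=\|B-H_*\|_F^2+\|x-x_*\|_*^p$.

**LEMMA 3.1.** *Assume* (A), *and let $0\le\theta<r<1$. There are constants $\eta,c>0$ with the following properties. If $B\in S$, $x\ne x_*$ and $\Phi(x,B)\le\eta$, then $x\in\Omega$, $g\ne0$ and $B$ is nonsingular. If also $\|Bs+g\|\le\vartheta\|g\|$ with $\vartheta\le\theta$, then $s\ne0$, the segment $[x,x_+]$ lies in $\Omega$, and*

$$\|g_+\|\le\Big(\vartheta+c\frac{|b|}{|s|}\Big)\|g\|,\tag{3.3}$$

$$\|x_+-x_*\|_*\le r\|x-x_*\|_*,\tag{3.4}$$

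$$\Phi(x_+,B(u))\le\Phi(x,B)+4q(u)\qquad\text{whenever }q(u)\le0.\tag{3.5}$$

*Proof.* Put $e=\|x-x_*\|_*$. The symbols $O$ and $o$ refer to $\Phi(x,B)\to0$ and are uniform in $x$, $B$, $s$, $\vartheta$ and $u$.

For small $\Phi$ we have $x\in\Omega$ and $B^{-1}=O(1)$, and (3.2) gives $\|g\|=(1+o(1))e>0$. Since $\vartheta<1$, we have $s\ne0$ and $\|Bs\|\le2\|g\|$. Therefore

$$|s|=O(\|g\|)=O(e).\tag{3.6}$$

The segment $[x,x_+]$ is thus within $O(e)$ of $x_*$, and so it lies in $\Omega$. The matrix $M=\int_0^1H(x+\tau s)\,d\tau$ belongs to $S$ and satisfies $Ms=y$. By (3.1),

$$\|M-H_*\|_F=O(e^p),\qquad\text{and hence}\qquad\|M-B\|_F=o(1).\tag{3.7}$$

The definition of $b$ says that

$$g_+=(Bs+g)+b.$$

By (3.6), $\|b\|=O(\|g\|\,|b|/|s|)$, and (3.3) follows.

Since $b=(M-B)s$, (3.7) gives $|b|/|s|=o(1)$. Hence (3.3), together with (3.2) at $x$ and at $x_+$, gives $\|x_+-x_*\|_*\le(\theta+o(1))e$. This proves (3.4) for small $\Phi$.

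Finally, let $q(u)\le0$ and apply Lemma 2.1 with $X=H_*$. By (3.7), the last term of (2.1) is $o(e^p)$. Together with (3.4), this gives

$$\Phi(x_+,B(u))-\Phi(x,B)\le4q(u)+o(e^p)-(1-r^p)e^p,$$

and the right side is at most $4q(u)$ for small $\Phi$. Q.E.D.

The theorem follows by summing (3.5). Let $b_k$ and $q_k$ denote $b$ and $q$ at step $k$ of (1.1), and put $\Phi_k=\Phi(x_k,B_k)$.

**THEOREM 3.2** (Steihaug). *Assume* (A), *and let $0\le\theta<r<1$. There are $\varepsilon,\sigma>0$ such that the following holds for every run of* (1.1) *with*

$$\|x_0-x_*\|_*\le\varepsilon,\qquad\|B_0-H_*\|_F\le\sigma,\qquad0\le\theta_k\le\theta,\qquad q_k(u_k)\le0.$$

*The iterates remain in $\Omega$, the matrices $B_k$ are nonsingular, the method can stop only at $x_*$, and*

$$\|x_{k+1}-x_*\|_*\le r\|x_k-x_*\|_*.\tag{3.8}$$

*If in addition the method does not stop, $\theta_k\to0$, and for some $\beta>0$ and all $k$*

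$$q_k(u_k)\le-\beta\,\frac{|b_k|^2}{|s_k|^2},\tag{3.9}$$

*then $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$.*

*Proof.* Choose $\varepsilon$ and $\sigma$ with $\sigma^2+\varepsilon^p\le\eta$, where $\eta$ is small enough for Lemma 3.1 and for $\|B-H_*\|_F^2\le\eta$ to imply that $B$ is nonsingular. By (3.5) and induction, $\Phi_k\le\eta$ for all $k$. The lemma therefore applies at every step and gives the first set of assertions.

Under (3.9), summing (3.5) and using $\Phi_k\ge0$ gives

$$4\beta\sum_k\frac{|b_k|^2}{|s_k|^2}\le\Phi_0.\tag{3.10}$$

Hence $|b_k|/|s_k|\to0$, and $\|g_{k+1}\|/\|g_k\|\to0$ by (3.3). The last assertion follows from (3.2) and the equivalence of norms. Q.E.D.

**COROLLARY 3.3.** *In Theorem* 3.2, *both conditions on $q_k(u_k)$ hold, with $\beta=1/4$, if each $u_k$ is obtained by one or more PCG iterations.*

*Proof.* At every step $g_{k+1}-g_k=Ms_k$, where $M\in S$ is the matrix in the proof of Lemma 3.1. Hence Lemma 2.3 applies. Q.E.D.

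## 4. A Rate of Convergence

The bound (3.10) also gives a rate, through the inequality of the arithmetic and geometric means. This way of passing from a sum to a rate is known from the work of Rodomanov and Nesterov [9]. Lin, Ye and Zhang [6] prove a bound of the same form for Broyden's method with exact steps.

**COROLLARY 4.1.** *Suppose that the hypotheses of the first part of Theorem* 3.2 *hold, together with* (3.9), *and let $c$ be the constant of Lemma* 3.1. *Then for every $k\ge1$ reached by the method,*

$$\|g_k\|\le\Bigg(\frac1k\sum_{j<k}\theta_j+\frac c2\sqrt{\frac{\Phi_0}{\beta k}}\Bigg)^{k}\|g_0\|.$$

*Proof.* Multiply the inequalities (3.3) for the steps $j<k$, and bound the geometric mean of the factors by their arithmetic mean. By the Cauchy–Schwarz inequality and (3.10),

$$\frac1k\sum_{j<k}\frac{|b_j|}{|s_j|}\le\sqrt{\frac{\Phi_0}{4\beta k}}.$$

Q.E.D.

---

1. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

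2. R. S. DEMBO, S. C. EISENSTAT & T. STEIHAUG, "Inexact Newton methods," *SIAM J. Numer. Anal.*, v. 19, 1982, pp. 400–408.

3. J. E. DENNIS, JR. & J. J. MORÉ, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, v. 28, 1974, pp. 549–560.

4. S. C. EISENSTAT & T. STEIHAUG, *Local Analysis of Inexact Quasi-Newton Methods*, Department of Mathematical Sciences TR 82-7, Rice University, Houston, 1982.

5. D. KOVALEV, R. M. GOWER, P. RICHTÁRIK & A. ROGOZIN, "Fast linear convergence of randomized BFGS," arXiv:2002.11337, 2020.

6. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

7. J. M. MARTÍNEZ, "Local convergence theory of inexact Newton methods based on structured least change updates," *Math. Comp.*, v. 55, 1990, pp. 143–167.

8. E. S. MARWIL, *Exploiting Sparsity in Newton-Like Methods*, Ph.D. Thesis, Cornell University, 1978.

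9. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," arXiv:2003.09174, 2020.

10. T. STEIHAUG, *Quasi-Newton Methods for Large Scale Nonlinear Problems*, Ph.D. Thesis, Yale University, 1980.

11. T. STEIHAUG, "Local and superlinear convergence for truncated iterated projections methods," *Math. Programming*, v. 27, 1983, pp. 176–190.

12. T. STEIHAUG, "On the sparse and symmetric least-change secant update," *Math. Comp.*, v. 42, 1984, pp. 521–533.

13. P. L. TOINT, "On sparse and symmetric matrix updating subject to a linear equation," *Math. Comp.*, v. 31, 1977, pp. 954–961.
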